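\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbP}{\mathbb{P}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbH}{\mathbb{H}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\hU}{\widehat{\mathscr{U}}}
\newcommand{\hV}{\widehat V}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\BQ}{\mathbf{Q}}
\newcommand{\BR}{\mathbf{R}}
\newcommand{\BS}{\mathbf{S}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\e}{\varepsilon}

\begin{document}

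\title{\bf A Lavrentiev Gap in Stochastic Linear Quadratic Control\\
with a Recursive Cost Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We ask whether a stochastic linear quadratic (LQ) problem with a linear recursive cost has the same value over square integrable controls as over $L^p$ controls, $p>2$. The latter value is that of the classical LQ problem obtained by a change of measure. We assume deterministic coefficients, a nonnegative cost, and a control weight $R$ that is positive definite, but not uniformly so. The two values can differ. For a nonincreasing positive function $\rho$, the bound $R\ge\rho I$ excludes a gap if and only if $\liminf_{s\uparrow T}\int_0^s\rho^{-1/4}d\tau/|\log(T-s)|=0$. If $\rho^{-1/4}$ is integrable, the two problems also have the same optimal controls; when $\sqrt\rho$ is Lipschitz, this condition is necessary as well. Without monotonicity, integrability of $|R^{-1}|^\gamma$ excludes a gap exactly when $\gamma\ge1/2$ for a scalar state, and exactly when $\gamma\ge1$ in higher dimensions.

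\medskip

\noindent{\bf Keywords.} Linear quadratic control, recursive cost functional, Lavrentiev phenomenon, degenerate control weight, change of measure, open-loop solvability.

\medskip

\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 60H10.

\section{Introduction.}

Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\dbP)$ carrying a one-dimensional standard Brownian motion $W$, with augmented natural filtration $\mathbb F$. A {\it control} is an $\mathbb F$-progressively measurable $\dbR^m$-valued process $u$ with $\int_0^T|u|^2ds<\infty$ almost surely. It acts on the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\qquad s\in[0,T],\\
&X(0)=x\in\dbR^n.
\end{aligned}\right.
\end{equation}
Its recursive cost is the initial value $Y(0)$ of the backward stochastic differential equation (BSDE)
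\begin{equation}\label{BSDE}
dY=-(EY+FZ+f)\,ds+Z\,dW,\qquad Y(T)=\xi,
\end{equation}
where
\begin{equation}\label{fxi}
f(s)=|L(s)X(s)+N(s)u(s)+l(s)|^2,\qquad \xi=|L_TX(T)+l_T|^2.
\end{equation}
The following hypotheses are in force throughout.

\medskip

{\bf(H1)} The matrix-valued functions $A,B,C,D$ and the scalar functions $E,F$ are deterministic, measurable and bounded. Moreover, $b\in L^1(0,T;\dbR^n)$ and $\sigma\in L^2(0,T;\dbR^n)$.

\medskip

{\bf(H2)} The matrix-valued functions $L,N$ are deterministic, measurable and bounded, $l$ is deterministic and square integrable, and $L_T,l_T$ are constant. The control weight $R(s)=N(s)^\top N(s)$ is positive definite for almost every $s$.

\medskip

The other usual weights are $Q=L^\top L$, $S=N^\top L$ and $G=L_T^\top L_T$. Up to an additive constant, \eqref{fxi} is the general quadratic cost whose terminal part is bounded below and whose running part is bounded below by an integrable function of time. As the data are deterministic, nothing is lost by starting at time $0$. We put
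\[
\Phi(s)=\exp\Big(\int_0^s\big(E-\tfrac12F^2\big)d\tau+\int_0^sF\,dW\Big),\qquad
J(x;u)=\dbE\Big[\Phi(T)\xi+\int_0^T\Phi f\,ds\Big]\in[0,\infty],
\]
and introduce the control spaces
\[
\sU^p=\Big\{u\Bigm|\dbE\Big(\int_0^T|u|^2ds\Big)^{p/2}<\infty\Big\},\qquad
\hU^2=\Big\{u\Bigm|\dbE\int_0^T\Phi|u|^2ds<\infty\Big\}.
\]
If $u\in\sU^p$ with $p>2$, then \eqref{BSDE} is a standard BSDE in $L^{p/2}$ and $Y(0)=J(x;u)$. If $u\in\sU^2$, its data are only integrable, and $J(x;u)$ is the initial value of the generalized solution used by Li--Yong \cite{LY}, following Peng \cite{Peng}. There are thus two minimization problems for one functional.

\medskip

{\bf Problem (LQR).} Minimize $J(x;\cdot)$ over $\sU^2$. The infimum is denoted by $V(x)$.

\medskip

{\bf Problem (LQ).} Minimize $J(x;\cdot)$ over $\hU^2$. The infimum is denoted by $\hV(x)$.

\medskip

A problem is {\it open-loop solvable} at $x$ if its infimum is attained. Problem (LQ) becomes a classical LQ problem after a change of measure, and $\hV(x)=\inf_{\sU^p}J(x;\cdot)$ for every $p>2$ (Lemma \ref{L:dense}). In particular, $V\le\hV$.

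Recursive criteria go back to Duffie--Epstein \cite{DE}. Problem (LQR) was formulated in \cite{LY}, where $R(s)$ is also assumed positive definite only pointwise. Section 3 of that paper derives Problem (LQ) and observes that it is hard to tell whether its minimizer is admissible for Problem (LQR). The infinite horizon sequel \cite{LY2} uses a weighted control space from the start. The closest later work is that of Ma--Liu--Meng \cite{MLM}, who allow jumps, random coefficients and indefinite weights. They restrict the controls to $\sU^2\cap\hU^2$ and show that the value is then $\hV$. Under uniform convexity, they show that it is attained exactly when the minimizer of Problem (LQ) lies in $\sU^2$. For classical problems without uniform convexity, see Sun--Li--Yong \cite{SLY}, Wang--Sun--Yong \cite{WSY} and the book \cite{SY}.

Our question is whether the controls gained by solving the BSDE in $L^1$ can lower the value: {\it is $V=\hV$?} Bounded controls are dense in $\sU^2$ and the cost is convex, so one expects equality. It can fail, even for a scalar problem with polynomial coefficients.

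\begin{example}\label{Ex}
Let $T=1$, $E=1$, $F=-2$, write $\e=1-s$, and consider
\[
dX=(1+\e)u\,ds+\e u\,dW,\qquad f=|\e^2u+2X|^2,\qquad\xi=0.
\]
Under the feedback $u=-2X/\e^2$ we have $f=0$, $\dbE X(s)^2=\e^4x^2$ and $\dbE\int_0^1u^2ds=4x^2$. On the other hand, for $u\in\hU^2$, It\^o's formula applied to $\Phi\e^3X^2$ gives
\[
J(x;u)=x^2+\dbE\int_0^1\Phi\,(1+\e)\,|\e^2u+(2-\e)X|^2ds.
\]
Therefore
\[
\min_{u\in\sU^2}J(x;u)=0,\qquad\inf_{u\in\sU^p}J(x;u)\ge x^2\quad\text{for every }p>2.
\]
At the minimizer the BSDE has zero data, so the gap does not depend on how generalized solutions are defined.
\end{example}

By analogy with \cite{Lav}, we call the inequality $V(x)<\hV(x)$ a {\it Lavrentiev gap}. In the example, $R(s)=(T-s)^4$. We shall determine how much degeneracy of $R$ is needed for a gap. Under (H1)--(H2), our results are as follows.

\medskip

$\bullet$ For a nonincreasing $\rho:[0,T)\to(0,1]$, the bound $R\ge\rho I$ excludes a gap, in all dimensions, if and only if
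\begin{equation}\label{gapcond}
\liminf_{s\uparrow T}\frac1{|\log(T-s)|}\int_0^s\rho(\tau)^{-1/4}d\tau=0
\end{equation}
(Theorems \ref{T:gapnec} and \ref{T:gapsuf}). Thus the exponent $4$ in Example \ref{Ex} is the smallest possible.

\medskip

$\bullet$ If $R\ge\rho I$ with $\rho$ as above and
\begin{equation}\label{solcond}
\int_0^T\rho(s)^{-1/4}ds<\infty,
\end{equation}
then the two problems have the same optimal controls at every initial state. When $\sqrt\rho$ is Lipschitz, \eqref{solcond} is also necessary for this to hold for all data (Theorems \ref{T:solnec} and \ref{T:solsuf}). For such weights, this answers the admissibility question of \cite[Section 3]{LY}.

\medskip

$\bullet$ The condition $\int_0^T|R^{-1}|^\gamma ds<\infty$ excludes a gap if and only if $\gamma\ge\frac12$ when $n=1$, and if and only if $\gamma\ge1$ when $n\ge2$ (Theorem \ref{T:Leb}). For $n\ge2$, a gap can occur with $D=0$ and $S=0$.

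\medskip

Informally, the exponent $\frac14$ arises as follows. Multiplicative noise of intensity $h$ increases second moments at rate $h^2$. An optimal feedback can offset a rate of order $\rho^{-1/2}$, so it can sustain $h$ of order $\rho^{-1/4}$. The change of measure alters the growth rate by $2Fh$, which is harmless when $h$ is integrable. In higher dimensions the relevant intensity is measured relative to the second moment matrix of the state, and we control it through the determinant of that matrix.

Section 2 introduces the change of measure and a perturbed problem. Section 3 proves the moment estimates. The three results above occupy Sections 4, 5 and 6, and Section 7 concludes.

\section{Change of Measure and a Perturbed Problem.}

Matrices carry the Frobenius norm. The letter $K$ denotes positive constants that may depend on the data and on $x$, but not on the time $s$ or on the parameter $\delta$ below.

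The factor $\exp\int_0^sE\,d\tau$ can be absorbed into \eqref{fxi}. This changes $R$ by a factor bounded above and away from zero, and our conditions are unaffected when $\rho$ is multiplied by a constant. Hence {\it we assume $E=0$ from now on}.

For $k=0,1,2$, define
\[
\frac{d\dbP_k}{d\dbP}=\exp\Big(k\int_0^TF\,dW-\frac{k^2}2\int_0^TF^2ds\Big),\quad
W_k(s)=W(s)-k\int_0^sF\,d\tau,\quad\|u\|_k^2=\dbE_k\int_0^T|u|^2ds,
\]
where $\dbE_k$ is the expectation under $\dbP_k$. The process $W_k$ is a $\dbP_k$-Brownian motion generating $\mathbb F$. The norms of $\sU^2$ and $\hU^2$ are $\|\cdot\|_0$ and $\|\cdot\|_1$. Since $(d\dbP_1/d\dbP)^2$ is a constant multiple of $d\dbP_2/d\dbP$, any two random variables $\alpha,\beta$ satisfy
\begin{equation}\label{CS}
\dbE_1|\alpha\beta|\le K(\dbE_2\alpha^2)^{1/2}(\dbE_0\beta^2)^{1/2}.
\end{equation}
With $\hA=A+FC$ and $\hB=B+FD$, we have
\[
dX=(\hA X+\hB u+b+F\sigma)\,ds+(CX+Du+\sigma)\,dW_1,\qquad
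J(x;u)=\dbE_1\Big[\xi+\int_0^Tf\,ds\Big].
\]
So Problem (LQ) is a classical LQ problem under $\dbP_1$. The next fact is essentially \cite[Lemma 4 and Proposition 1]{MLM}.

\begin{lemma}\label{L:dense}
For $p>2$, one has $\sU^p\subseteq\sU^2\cap\hU^2$ and $\inf_{\sU^p}J(x;\cdot)=\hV(x)\ge V(x)$.
\end{lemma}

\begin{proof}
The inclusion follows from H\"older's inequality, as $\Phi(T)$ has all moments. Bounded controls are dense in $\hU^2$, on which $J(x;\cdot)$ is continuous.
\end{proof}

Following \cite{SLY,WSY}, for $\delta\in(0,1]$ we minimize $J(x;u)+\delta\|u\|_1^2$ over $\hU^2$. We recall the solution of this uniformly convex problem; see \cite{SLY}, \cite[Theorem 2.7]{WSY} or \cite[Chapter 2]{SY}. The Riccati equation
\begin{equation}\label{Ric}
\dot P_\delta+P_\delta\hA+\hA^\top P_\delta+\BQ_\delta
-(P_\delta\hB+\BS_\delta^\top)\BR_\delta^{-1}(\hB^\top P_\delta+\BS_\delta)=0,\qquad P_\delta(T)=G,
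\end{equation}
in which
\[
\BQ_\delta=Q+C^\top P_\delta C,\qquad\BS_\delta=S+D^\top P_\delta C,\qquad
\BR_\delta=R+\delta I+D^\top P_\delta D,
\]
has a unique nonnegative solution. The value of the perturbed problem at the initial pair $(s,z)$ has the form $\lan P_\delta(s)z,z\ran+2\lan\eta_\delta(s),z\ran+c_\delta(s)$, with $\eta_\delta,c_\delta$ deterministic. The optimal pair satisfies $u_\delta=\Theta_\delta X_\delta+v_\delta$, where
\begin{equation}\label{gain}
\Theta_\delta=-\BR_\delta^{-1}(\hB^\top P_\delta+\BS_\delta),\qquad
v_\delta=-\BR_\delta^{-1}(\hB^\top\eta_\delta+D^\top P_\delta\sigma+N^\top l).
\end{equation}

The perturbed value is nonnegative and monotone in $\delta$. Comparison with $u=0$ shows that it is at most $K(1+|z|^2)$. Hence $P_\delta(s)$ and $\eta_\delta(s)$ converge as $\delta\downarrow0$, and
\begin{equation}\label{bounds}
|P_\delta|+|\eta_\delta|\le K,\qquad\|u_\delta\|_1^2\le K/\delta,\qquad\dbE_1|X_\delta(s)|^2\le K/\delta.
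\end{equation}
The block matrix $\left(\begin{smallmatrix}\BQ_\delta&\BS_\delta^\top\\ \BS_\delta&\BR_\delta\end{smallmatrix}\right)$ is nonnegative, so
\begin{equation}\label{Schur}
0\le\BS_\delta^\top\BR_\delta^{-1}\BS_\delta\le\BQ_\delta\le KI.
\end{equation}
Finally, $\Theta_\delta$ is bounded and $v_\delta$ is deterministic and square integrable. Therefore $\|u_\delta\|_k$ and $\dbE_k\sup_s|X_\delta(s)|^2$ are finite for $k=0,1,2$.

Write $\By(u)=(LX+Nu+l,\;L_TX(T)+l_T)$. Then $J(x;u)=\|\By(u)\|_\dbH^2$, where $\dbH=L^2(ds\times d\dbP_1)\times L^2(\dbP_1)$.

\begin{lemma}\label{L:crit}
If $u\in\sU^2\cup\hU^2$ and $J(x;u)<\infty$, then
\begin{equation}\label{basic}
J(x;u)\ge\hV(x)+\|\By(u)-\By(u_\delta)\|_\dbH^2-2\delta\,\dbE_1\int_0^T\lan u_\delta,u\ran ds.
\end{equation}
Consequently, $V(x)=\hV(x)$ whenever
\begin{equation}\label{crit}
\liminf_{\delta\downarrow0}\delta\|u_\delta\|_2=0.
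\end{equation}
\end{lemma}

\begin{proof}
The optimality of $u_\delta$ gives
\[
\lan\By(u_\delta),\By(u)-\By(u_\delta)\ran_\dbH+\delta\,\dbE_1\int_0^T\lan u_\delta,u-u_\delta\ran ds=0,\qquad u\in\hU^2.
\]
Both $u_\delta$ and $\By(u_\delta)$ are square integrable under $\dbP_2$. By \eqref{CS}, the integrals on the left define a continuous affine function of $u\in\sU^2$. It vanishes for bounded $u$, hence on all of $\sU^2$. Expanding $\|\By(u)\|_\dbH^2$ around $\By(u_\delta)$ and using $J(x;u_\delta)\ge\hV(x)$, we get \eqref{basic}. For $u\in\sU^2$, the last term of \eqref{basic} has modulus at most $K\delta\|u_\delta\|_2\|u\|_0$. Thus \eqref{crit} implies $V(x)\ge\hV(x)$.
\end{proof}

\section{Second Moments of Closed-Loop Systems.}

In view of \eqref{bounds} and \eqref{crit}, we need to compare second moments under different measures $\dbP_k$. We begin with equations without drift.

\begin{lemma}\label{L:mom}
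Let $\zeta$ be a vector- or matrix-valued solution of $d\zeta=\Sigma\zeta\,dW_1$ on $[t_0,T)$, where $\Sigma$ is deterministic and locally square integrable on $[t_0,T)$. Put $M_k=\dbE_k[\zeta\zeta^\top]$, and suppose that $M_k(t_0)$ is finite and positive definite for $k=0,1,2$. Then $h=|M_1^{-1/2}\Sigma M_1^{1/2}|$ satisfies
\begin{equation}\label{logdet}
\int_{t_0}^sh^2d\tau=\log\det M_1(s)-\log\det M_1(t_0),
\end{equation}
and, for $k=0,2$,
\begin{equation}\label{comp}
c^{-1}e^{-2\int_{t_0}^s|F|h\,d\tau}M_1(s)\le M_k(s)\le c\,e^{2\int_{t_0}^s|F|h\,d\tau}M_1(s),
\end{equation}
where $c$ depends only on the three matrices $M_k(t_0)$.
\end{lemma}

\begin{proof}
Since $dW_1=dW_k+(k-1)F\,ds$, It\^o's formula gives
\begin{equation}\label{Mk}
\dot M_k=\Sigma M_k\Sigma^\top+(k-1)F(\Sigma M_k+M_k\Sigma^\top).
\end{equation}
In particular $M_1$ is nondecreasing, hence invertible. By Jacobi's formula,
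\[
\frac d{ds}\log\det M_1=\operatorname{tr}(M_1^{-1}\Sigma M_1\Sigma^\top)=h^2.
\]
This proves \eqref{logdet}. With $H=M_1^{-1/2}\Sigma M_1^{1/2}$, we also have
\[
\pm(\Sigma M_1+M_1\Sigma^\top)=\pm M_1^{1/2}(H+H^\top)M_1^{1/2}\le2hM_1.
\]
So the right and left members of \eqref{comp} are, respectively, a supersolution and a subsolution of \eqref{Mk}. Choose $c$ so that \eqref{comp} holds at $t_0$. The evolution operator of \eqref{Mk} preserves nonnegative matrices, because it propagates second moments. Now \eqref{comp} follows by variation of constants.
\end{proof}

Every closed-loop system can be brought to this form. Let $\Theta$ and $v$ be deterministic, with $\Theta$ locally bounded and $v$ locally square integrable on $[0,T)$. Let $X^z$ be the state starting from $z$ under the feedback $u^z=\Theta X^z+v$. Keeping $x$ fixed, define
\begin{equation}\label{lift}
\dot U=(\hA+\hB\Theta)U,\quad U(0)=I,\qquad\mu=\dbE_1X^x,\qquad
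\zeta^z=\begin{pmatrix}U^{-1}(X^z-\mu)\\1\end{pmatrix}.
\end{equation}
Then $d\zeta^z=\Sigma\zeta^zdW_1$, with
\[
\Sigma=\begin{pmatrix}U^{-1}(C+D\Theta)U&U^{-1}[(C+D\Theta)\mu+Dv+\sigma]\\0&0\end{pmatrix}.
\]
Moreover, $X^z(s)$ and $u^z(s)$ are images of $\zeta^z(s)$ under deterministic linear maps independent of $z$. Hence \eqref{comp} carries over to their second moments. For the feedback \eqref{gain} we write $U_\delta$ in place of $U$.

\begin{proposition}\label{P:key}
For each $\delta\in(0,1]$ there is a function $h_\delta\ge0$ such that
\begin{gather}
\int_0^sh_\delta^2d\tau\le K\Big(\log\frac e\delta+\log^+|U_\delta(s)^{-1}|\Big),\qquad s<T,\label{key1}\\
\delta\|u_\delta\|_2\le K\sqrt\delta\,\exp\Big(K\int_0^Th_\delta\,ds\Big).\label{key2}
\end{gather}
\end{proposition}

\begin{proof}
Use the feedback \eqref{gain}. Let $z$ run over $x$ and its $n$ translates by the standard basis vectors, and let $\zeta$ be the square matrix with columns $\zeta^z$. Then $\zeta(0)$ is an invertible deterministic matrix independent of $\delta$. Apply Lemma \ref{L:mom} with $t_0=0$, and call the resulting function $h_\delta$. The bounds \eqref{bounds} hold for each of the $n+1$ initial states, so
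\[
\operatorname{tr}M_1(s)\le K\big(1+\delta^{-1}|U_\delta(s)^{-1}|^2\big).
\]
As $\det M_1\le(\operatorname{tr}M_1)^{n+1}$, \eqref{logdet} gives \eqref{key1}. By \eqref{comp},
\[
\|u_\delta\|_2^2\le\sum_z\|u^z\|_2^2\le Ke^{K\int_0^Th_\delta ds}\sum_z\|u^z\|_1^2\le K\delta^{-1}e^{K\int_0^Th_\delta ds}.
\]
This gives \eqref{key2}.
\end{proof}

If $R\ge\rho I$, formula \eqref{gain} only shows that $|\Theta_\delta|\le K/\rho$. The Hamiltonian system of the Riccati equation yields a better bound on the contraction of $U_\delta$.

\begin{lemma}\label{L:flow}
Let $\rho:[0,T)\to(0,1]$ be nonincreasing, let $R\ge\rho I$, and put $\rho_\delta=\max\{\rho,\delta\}$. Then
\[
\log^+|U_\delta(s)^{-1}|\le K\Big(1+\log\frac1{\rho_\delta(s)}+\int_0^s\rho_\delta^{-1/2}d\tau\Big),\qquad s<T.
\]
\end{lemma}

\begin{proof}
Set
\[
A_1=\hA-\hB\BR_\delta^{-1}\BS_\delta,\qquad\Gamma=\hB\BR_\delta^{-1}\hB^\top,\qquad
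Q_1=\BQ_\delta-\BS_\delta^\top\BR_\delta^{-1}\BS_\delta.
\]
From $\BR_\delta\ge\rho_\delta I$ and \eqref{Schur} we get $|A_1|\le K\rho_\delta^{-1/2}$, $|\Gamma|\le K\rho_\delta^{-1}$ and $|Q_1|\le K$. For $y_0\in\dbR^n$, let $y=U_\delta y_0$ and $p=P_\delta y$. By \eqref{Ric} and \eqref{gain},
\[
\dot y=A_1y-\Gamma p,\qquad\dot p=-Q_1y-A_1^\top p.
\]
Let $\varrho(s)$ be the largest integer power of $2$ not exceeding $\rho_\delta(s)$. This is a nonincreasing step function with finitely many values. The quantity $\mathcal E=|y|^2+\varrho^{-1}|p|^2$ does not decrease at the jumps of $\varrho$. Between them,
\[
\dot{\mathcal E}\ge-K\varrho^{-1/2}\mathcal E-K\varrho^{-1}|y||p|\ge-K\varrho^{-1/2}\mathcal E.
\]
Since $|p|\le K|y|$ and $\rho_\delta/2<\varrho\le1$, it follows that
\[
|y_0|^2\le\mathcal E(0)\le K\rho_\delta(s)^{-1}\exp\Big(K\int_0^s\rho_\delta^{-1/2}d\tau\Big)|U_\delta(s)y_0|^2.
\]
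As $y_0$ is arbitrary, the lemma follows.
\end{proof}

The last tool is a variant of Hardy's lemma on integration against nonincreasing weights.

\begin{lemma}\label{L:Hardy}
Let $\rho:[0,T)\to(0,1]$ be nonincreasing, with $\Lambda=\int_0^T\rho^{-1/4}ds<\infty$. Suppose that $h\ge0$ and that, for some constants $a,c\ge0$,
\[
\int_0^sh^2d\tau\le a+c\log\frac1{\rho(s)}+c\int_0^s\rho^{-1/2}d\tau,\qquad s<T.
\]
Then $\big(\int_0^Th\,ds\big)^2\le\Lambda(a+4c+c\Lambda)$.
\end{lemma}

\begin{proof}
For $\lambda\in(0,1)$, the set $I_\lambda=\{\rho^{1/4}>\lambda\}$ is empty or is an interval starting at $0$. Taking the supremum over $s\in I_\lambda$ in the hypothesis gives
\[
\int_{I_\lambda}h^2ds\le a+4c\log\frac1\lambda+c\int_{I_\lambda}\rho^{-1/2}ds.
\]
Integration over $\lambda$ yields $\int_0^Th^2\rho^{1/4}ds\le a+4c+c\Lambda$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

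\section{Terminal Degeneracy and the Equality of Values.}

In this section and the next, $\rho:[0,T)\to(0,1]$ is a nonincreasing function.

\subsection{A necessary condition for the equality of values}

Our scalar counterexamples have the form
\begin{equation}\label{scalar}
dX=Bu\,ds+Du\,dW,\qquad f=|\theta^{-1}u-X|^2,\qquad\xi=0.
\end{equation}
Here $\theta$ is measurable, locally bounded on $[0,T)$, and bounded below by a positive constant. The control weight is $R=\theta^{-2}$. For $k=0,1$, put
\[
\kappa_k(s)=\exp\int_0^s\big[2(B+kFD)\theta+D^2\theta^2\big]d\tau.
\]

\begin{lemma}\label{L:scalar}
For problem \eqref{scalar}, the following hold.

{\rm(i)} A control has zero cost if and only if it is generated by the feedback $u=\theta X$. For this feedback, $\|u\|_k^2=x^2\int_0^T\theta^2\kappa_k\,ds$. In particular, $V\equiv0$ if $\theta^2\kappa_0$ is integrable.

{\rm(ii)} If $\kappa_1(s)\to\infty$ as $s\uparrow T$ and $\theta^4/\kappa_1$ is integrable, then $\hV(x)\ge x^2/K$.
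\end{lemma}

\begin{proof}
Under $u=\theta X$ one has $\dbE_kX(s)^2=x^2\kappa_k(s)$, which gives (i).

For (ii), let $u\in\hU^2$ and write $u=\theta(X+w)$, so that $J(x;u)=\|w\|_1^2$. Then
\[
\frac d{ds}\dbE_1X^2=\frac{\dot\kappa_1}{\kappa_1}\dbE_1X^2+2(\hB\theta+D^2\theta^2)\dbE_1[Xw]+D^2\theta^2\dbE_1w^2.
\]
Hence $\varphi=\dbE_1X^2/\kappa_1$ satisfies
\[
\dot\varphi\ge-K\theta^2\kappa_1^{-1/2}(\dbE_1w^2)^{1/2}\varphi^{1/2},
\]
with $K$ independent of $x$ and $u$. Since $\dbE_1X^2$ is bounded, $\varphi(s)\to0$ as $s\uparrow T$. Integrate the resulting inequality for $\sqrt{\varphi+\e}$ and let $\e\downarrow0$. This gives
\[
|x|\le K\int_0^T\theta^2\kappa_1^{-1/2}(\dbE_1w^2)^{1/2}ds
\le K\Big(\int_0^T\frac{\theta^4}{\kappa_1}ds\Big)^{1/2}J(x;u)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{T:gapnec}
Suppose that \eqref{gapcond} fails. Then there are data satisfying {\rm(H1)--(H2)}, with $n=m=1$ and $R\ge\rho$, for which Problem {\rm(LQR)} is open-loop solvable at every $x$ and
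\[
V(x)=0<\hV(x),\qquad x\ne0.
\]
\end{theorem}

\begin{proof}
Let $\lambda(s)=\int_0^s\rho^{-1/4}d\tau$. Since $\lambda(s)\ge s$ and \eqref{gapcond} fails, there is a $c>0$ with $\lambda(s)\ge c\log\frac T{T-s}$ on $[0,T)$. Thus $\lambda$ maps $[0,T)$ onto $[0,\infty)$, and $\lambda^{-1}(y)\le T(1-e^{-y/c})$. Define
\[
\psi(y)=\tfrac12\lambda^{-1}(y)+\tfrac T2(1-e^{-y/c})\ge\lambda^{-1}(y).
\]
This is an increasing, locally bi-Lipschitz bijection from $[0,\infty)$ to $[0,T)$. Its inverse $\ell$ satisfies $\dot\ell=1/D$ almost everywhere, where
\[
D(s)=\tfrac12\rho\big(\lambda^{-1}(\ell(s))\big)^{1/4}+\tfrac T{2c}e^{-\ell(s)/c}.
\]
The function $D$ is bounded. Since $\lambda^{-1}(\ell(s))\le s$, we have $D\ge\frac12\rho^{1/4}$. In \eqref{scalar}, take this $D$ and
\[
\theta=D^{-2},\qquad F=8/c,\qquad B=-\tfrac12(1+FD).
\]
Then $\kappa_0=e^{-8\ell/c}$, $\kappa_1=e^{8\ell/c}$ and $\theta\le Ke^{2\ell/c}$. So $\theta^2\kappa_0$ and $\theta^4/\kappa_1$ are bounded, and both parts of Lemma \ref{L:scalar} apply. Finally $R=D^4\ge\rho/16$, and we multiply the cost by $16$.
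\end{proof}

\subsection{Sufficiency of the condition}

\begin{theorem}\label{T:gapsuf}
Let {\rm(H1)--(H2)} hold, with $R\ge\rho I$ and $\rho$ satisfying \eqref{gapcond}. Then, for every $x\in\dbR^n$, \eqref{crit} holds and $V(x)=\hV(x)$.
\end{theorem}

\begin{proof}
Put $\Lambda_\delta=\int_0^T\rho_\delta^{-1/4}ds$. By \eqref{key1} and Lemma \ref{L:flow}, we may apply Lemma \ref{L:Hardy} to $h_\delta$ and $\rho_\delta$. It gives
\[
\Big(\int_0^Th_\delta\,ds\Big)^2\le K\Lambda_\delta\Big(\log\frac e\delta+\Lambda_\delta\Big).
\]
Choose $s_j\uparrow T$ along which the quotient in \eqref{gapcond} tends to zero, and let $\delta_j=(T-s_j)^4$. Then
\[
\Lambda_{\delta_j}\le\int_0^{s_j}\rho^{-1/4}ds+1=o\big(\log(1/\delta_j)\big).
\]
Hence $\int_0^Th_{\delta_j}ds=o(\log(1/\delta_j))$. By \eqref{key2},
\[
\delta_j\|u_{\delta_j}\|_2\le K\delta_j^{1/2-o(1)}\to0.
\]
The conclusion follows from Lemma \ref{L:crit}.
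\end{proof}

\section{Admissibility and Open-Loop Solvability.}

When the values agree, an optimal control of one problem may still be inadmissible for the other. We now determine when this can happen.

\subsection{A necessary condition for the transfer of optimal controls}

\begin{theorem}\label{T:solnec}
Suppose that $\sqrt\rho$ is Lipschitz and that \eqref{solcond} fails. Then there are data satisfying {\rm(H1)--(H2)}, with $n=m=1$ and $R=\rho$, such that $V=\hV\equiv0$, Problem {\rm(LQ)} is open-loop solvable at every $x$, and Problem {\rm(LQR)} is open-loop solvable only at $x=0$.
\end{theorem}

\begin{proof}
In \eqref{scalar}, take
\[
D=\rho^{1/4},\qquad\theta=D^{-2},\qquad F=-1,\qquad B=\tfrac12(3D\dot D+D-1).
\]
The coefficient $B$ is bounded, because $2D\dot D$ is the derivative of $\sqrt\rho$. Let $\ell(s)=\int_0^sD^{-1}d\tau$, which tends to infinity as $s\uparrow T$. Direct computation gives
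\[
\theta^2\kappa_0=D(0)^{-3}\,\dot\ell\,e^{\ell},\qquad\theta^2\kappa_1=D(0)^{-3}\,\dot\ell\,e^{-\ell}.
\]
The second function is integrable and the first is not. By Lemma \ref{L:scalar}(i), for $x\ne0$ the only control of zero cost lies in $\hU^2\setminus\sU^2$. Since $0\le V\le\hV=0$, the theorem follows.
\end{proof}

For instance, if $T=1$ and $\rho(s)=\big[(1-s)\log\frac e{1-s}\big]^4$, then Theorems \ref{T:gapsuf} and \ref{T:solnec} both apply. For this $\rho$ the values always agree, but solvability need not.

\subsection{Sufficiency of the condition}

\begin{theorem}\label{T:solsuf}
Let {\rm(H1)--(H2)} hold, with $R\ge\rho I$ and $\rho$ satisfying \eqref{solcond}. Let $x\in\dbR^n$. Then a control is optimal for Problem {\rm(LQR)} at $x$ if and only if it is optimal for Problem {\rm(LQ)} at $x$. There is at most one such control.
\end{theorem}

\begin{proof}
Condition \eqref{solcond} implies \eqref{gapcond}, so Theorem \ref{T:gapsuf} applies. Let $u^*$ be optimal for either problem, with state $X^*$. Then $J(x;u^*)=V(x)=\hV(x)$. We show that $u^*$ is determined by the data and that $u^*\in\sU^2\cap\hU^2$.

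\smallskip

{\it Step 1. The limit feedback.} As in \cite{WSY}, we let $\delta\downarrow0$ in \eqref{gain}. Since $P_\delta$ and $\eta_\delta$ converge boundedly and $\BR_\delta\ge\rho I$, the pair $(\Theta_\delta,v_\delta)$ converges almost everywhere to some $(\Theta,v)$, with
\[
|\Theta_\delta|\le K/\rho,\qquad|v_\delta|\le K(1+|\sigma|+|l|)/\rho.
\]
Let $(\bar X,\bar u)$ be the state-control pair generated on $[0,T)$ by $(\Theta,v)$ from $x$, and let $U$ and $\zeta=\zeta^x$ be given by \eqref{lift}. Fix $s<T$. By dominated convergence and the stability of linear equations, $u_\delta\to\bar u$ in $L^2(d\tau\times d\dbP_1)$ on $[0,s]$, and $U_\delta(s)\to U(s)$. Lemma \ref{L:flow} therefore gives
\begin{equation}\label{Ulim}
\log^+|U(s)^{-1}|\le K\Big(1+\log\frac1{\rho(s)}+\int_0^s\rho^{-1/2}d\tau\Big).
\end{equation}

{\it Step 2. Identification of $u^*$.} Take $u=u^*$ in \eqref{basic}. The last term tends to zero along some sequence $\delta\downarrow0$. This follows from \eqref{bounds} if $u^*\in\hU^2$, and from \eqref{CS} and \eqref{crit} if $u^*\in\sU^2$. Along that sequence,
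\[
w_\delta=L(X^*-X_\delta)+N(u^*-u_\delta)
\]
satisfies $\|w_\delta\|_1\to0$. Moreover,
\[
u^*-u_\delta=R^{-1}N^\top\big[w_\delta-L(X^*-X_\delta)\big],
\]
and $R^{-1}$ is bounded on $[0,s]$. On this interval, $X^*-X_\delta$ thus solves a linear equation with fixed bounded coefficients and zero initial value, forced by $w_\delta$. Hence $u_\delta\to u^*$ in $L^2(d\tau\times d\dbP_1)$ on $[0,s]$. It follows that $u^*=\bar u$, which also proves uniqueness.

\smallskip

{\it Step 3. Reduction to a nondegenerate moment matrix.} The matrix $\dbE_1[\zeta\zeta^\top]$ is nondecreasing by \eqref{Mk}. So its range is a fixed subspace $\mathcal V\ne\{0\}$ on some interval $[t_0,T)$. On this interval $\zeta$ takes values in $\mathcal V$ and solves $d\zeta=\Pi\Sigma\zeta\,dW_1$, where $\Pi$ is the orthogonal projection onto $\mathcal V$. The three matrices $\dbE_k[\zeta(t_0)\zeta(t_0)^\top]$ are finite. They have the same kernel, because the measures $\dbP_k$ are equivalent. Thus Lemma \ref{L:mom} applies in $\mathcal V$. Let $h$ be the function it provides, extended by zero to $[0,t_0)$.

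\smallskip

{\it Step 4. Integrability of $h$.} We have $\dbE_1|\zeta|^2\le1+|U^{-1}|^2\dbE_1|\bar X|^2$. So \eqref{logdet} gives
\begin{equation}\label{hbound}
\int_0^sh^2d\tau\le K\big(1+\log^+|U(s)^{-1}|+\log^+\dbE_1|\bar X(s)|^2\big).
\end{equation}
If $u^*\in\hU^2$, then $\dbE_1|\bar X|^2$ is bounded. If $u^*\in\sU^2$, then $\dbE_0|\bar X|^2$ is bounded, and we use the left inequality of \eqref{comp}. In both cases,
\[
\dbE_1|\bar X(s)|^2\le K\exp\Big(K\int_0^sh\,d\tau\Big).
\]
Insert this and \eqref{Ulim} into \eqref{hbound}. Using $Kh\le\frac12h^2+\frac12K^2$ to absorb the integral of $h$, we obtain
\[
\int_0^sh^2d\tau\le K\Big(1+\log\frac1{\rho(s)}+\int_0^s\rho^{-1/2}d\tau\Big),\qquad s<T.
\]
By Lemma \ref{L:Hardy}, $\int_0^Th\,ds<\infty$. Now \eqref{comp} yields
\[
K^{-1}\dbE_1|\bar u(s)|^2\le\dbE_0|\bar u(s)|^2\le K\dbE_1|\bar u(s)|^2,\qquad s\in[t_0,T).
\]
Both moments are integrable on $[0,t_0]$. Since one of $\|\bar u\|_0$ and $\|\bar u\|_1$ is finite, so is the other.
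\end{proof}

\begin{remark}
By \cite[Theorem 3.1]{WSY}, Problem (LQ) is open-loop solvable at $x$ if and only if $\|u_\delta\|_1$ stays bounded as $\delta\downarrow0$. Under the hypotheses of Theorem \ref{T:solsuf}, the same test decides the solvability of Problem (LQR).
\end{remark}

\begin{remark}
Theorem \ref{T:solsuf} cannot be obtained from the inclusion $\sU^p\subseteq\hU^2$, $p>2$. In \eqref{scalar}, take $T=1$ and
\[
\theta=(1-s)^{-3/2},\qquad D=(1-s)^{3/4},\qquad B=-\tfrac12\big(1+3\sqrt{1-s}\,\big).
\]
Then $R=\kappa_0=(1-s)^3$, so the theorem applies and $u=\theta X$ is optimal. However, for $x\ne0$ and $p>2$,
\[
\dbE|X(s)|^p=|x|^p(1-s)^{3p/2}\exp\Big(\frac{p(p-2)}2\int_0^s(1-\tau)^{-3/2}d\tau\Big)\to\infty\qquad\text{as }s\uparrow1.
\]
Thus the optimal control belongs to no $\sU^p$ with $p>2$.
\end{remark}

\section{Control Weights without a Monotone Lower Bound.}

If $R$ may oscillate, the critical exponent is larger than $\frac14$ and depends on the dimension of the state.

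\begin{theorem}\label{T:Leb}
Put $\gamma_1=\frac12$, and $\gamma_n=1$ for $n\ge2$.

{\rm(i)} Let {\rm(H1)--(H2)} hold with state dimension $n$. If $\int_0^T|R^{-1}|^{\gamma_n}ds<\infty$, then $V=\hV$.

{\rm(ii)} For every $n\ge1$, there are data satisfying {\rm(H1)--(H2)}, with $m=1$, such that $\int_0^TR^{-\gamma}ds<\infty$ for all $\gamma\in(0,\gamma_n)$ and $V(x)<\hV(x)$ for some $x$. If $n\ge2$, one can take $D=0$ and $S=0$.
\end{theorem}

\begin{proof}[Proof of {\rm(i)}]
Suppose first that $|R^{-1}|$ is integrable. Since $|\Theta_\delta|\le K|R^{-1}|$, Gronwall's inequality gives $|U_\delta^{-1}|\le K$. By \eqref{key1}, $\int_0^Th_\delta ds\le K\sqrt{\log(e/\delta)}$. Then \eqref{key2} implies \eqref{crit}.

Now let $n=1$ and let $|R^{-1}|^{1/2}$ be integrable. Put $\alpha=C+D\Theta_\delta$. From $P_\delta D^\top D\le\BR_\delta$ we get $P_\delta^{1/2}|D\BR_\delta^{-1/2}|\le1$. Together with \eqref{gain} and \eqref{Schur}, this gives $|D\Theta_\delta|\le K|R^{-1}|^{1/2}$. Hence $\int_0^T|\alpha|ds\le K$.

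By \eqref{lift}, the process $z=U_\delta^{-1}(X_\delta-\dbE_1X_\delta)$ solves
\[
dz=(\alpha z+\beta)\,dW_1,\qquad z(0)=0,
\]
for some deterministic $\beta\in L^2(0,T)$. Write $\omega(s)=\int_0^s\beta^2d\tau$ and $\pi(s,\tau)=\exp\int_\tau^s\alpha^2$. Integration by parts gives
\begin{equation}\label{z1}
\dbE_1z(s)^2=\int_0^s\pi(s,\tau)\beta^2d\tau=\omega(s)+\int_0^s\pi(s,\tau)\alpha^2\omega\,d\tau.
\end{equation}
The first equality also shows that $\pi(s,\tau)\omega(\tau)\le\dbE_1z(s)^2$ for $\tau\le s$.

The mean $\nu=\dbE_2z$ solves $\dot\nu=F(\alpha\nu+\beta)$ with $\nu(0)=0$, so $\nu^2\le K\omega$. Further,
\[
\frac d{ds}\dbE_2z^2=(\alpha^2+2F\alpha)\dbE_2z^2+\beta^2+2(\alpha+F)\beta\nu.
\]
Using $\int_0^T|\alpha|ds\le K$, and then \eqref{z1} and the inequality following it, we find
\[
\dbE_2z(s)^2\le K\int_0^s\pi(s,\tau)(\beta^2+\alpha^2\omega+\omega)\,d\tau\le K\dbE_1z(s)^2.
\]
Since $u_\delta=\Theta_\delta U_\delta z+\dbE_1u_\delta$ and $\dbE_1z=0$, it follows that $\|u_\delta\|_2\le K\|u_\delta\|_1\le K\delta^{-1/2}$. So \eqref{crit} holds again.
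\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
For $j\ge1$, let
\[
a_j=\frac{\log(j+1)}{j+1},\qquad\tau_j=\exp\Big(-\sum_{i=1}^ja_i\Big).
\]
Then $\frac1{3j}\le a_j\le\frac12$, $\sum_ja_j^p<\infty$ for every $p>1$, and $\tau_j$ tends to zero faster than any power of $1/j$. In each construction, $[0,T)$ is a union of consecutive intervals of summable lengths. Brownian scaling then gives any prescribed horizon.

\smallskip

{\it The case $n=1$.} Use consecutive intervals $I_1,I_1',I_2,I_2',\dots$, with $|I_j|=a_j^2$ and $|I_j'|=\tau_j$. In \eqref{scalar}, take $F=4$ and
\[
(B,D,\theta)=(-2,\,1,\,a_j^{-1})\ \text{ on }I_j,\qquad
(B,D,\theta)=(-\tfrac12,\,0,\,\tau_j^{-1})\ \text{ on }I_j'.
\]
Across $I_j$, the functions $\log\kappa_0$ and $\log\kappa_1$ change by $1-4a_j$ and $1+4a_j$, respectively. Across $I_j'$, both change by $-1$. Thus on $I_j\cup I_j'$,
\[
\kappa_0\le K\tau_j^4,\qquad1/\kappa_1\le K\tau_j^4,\qquad\theta\le K/\tau_j.
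\]
Lemma \ref{L:scalar} gives $V(x)=0<\hV(x)$ for $x\ne0$. For $\gamma<\frac12$,
\[
\int_0^TR^{-\gamma}ds=\sum_j\big(a_j^{2-2\gamma}+\tau_j^{1-2\gamma}\big)<\infty.
\]

{\it The case $n\ge2$.} It is enough to treat $n=2$, since one can append constant coordinates that do not enter the cost. Let $e^\perp$ denote the rotation of $e\in\dbR^2$ by a right angle. Starting from any unit vector $e_1$, choose unit vectors $e_j$ recursively so that
\[
\lan g_j,e_{j+1}\ran=c_j,\qquad\text{where}\quad g_j=a_je_j+e_j^\perp,\quad c_j=\sqrt2\,a_j\Big(\frac j{j+1}\Big)^3.
\]
This is possible because $0<c_j<1\le|g_j|$.

Take $F=2$, $A=-2C$, and $D=0$, $b=\sigma=0$, $\xi=0$. The state equation becomes $dX=Bu\,ds+CX\,dW_1$. Fix $\e\in(0,1)$. The $j$th cycle starts at time $s_j$ and consists of three consecutive intervals, on which the data are as follows:
\[
\begin{array}{c|c|c|c}
\text{length}&B&C&f\\ \hline
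a_j^2&0&0&\lan e_j^\perp,X\ran^2+u^2\\[2pt]
a_j^2&0&e_j^\perp e_j^\top&u^2\\[2pt]
\tau_j&e_j-a_je_j^\perp&0&\e j^{-8}\tau_ju^2
\end{array}
\]
Then $S=0$, and for $\gamma<1$,
\[
\int_0^TR^{-\gamma}ds\le T+\e^{-\gamma}\sum_jj^{8\gamma}\tau_j^{1-\gamma}<\infty.
\]

Let $x=e_1$, write $X(s_j)=\alpha_je_j+\beta_je_j^\perp$, and let $\Delta_j$ be the increment of $W_1$ over the second interval of the $j$th cycle. At the end of that interval, the state is $\alpha_je_j+(\beta_j+\alpha_j\Delta_j)e_j^\perp$. On the third interval $B$ is orthogonal to $g_j$. So every control satisfies
\begin{equation}\label{rec}
c_j\alpha_{j+1}+\lan g_j,e_{j+1}^\perp\ran\beta_{j+1}=\alpha_j(a_j+\Delta_j)+\beta_j.
\end{equation}
Under both $\dbP_0$ and $\dbP_1$, the increment $\Delta_j$ is independent of $\alpha_j$, and
\begin{equation}\label{incr}
\dbE_1(a_j+\Delta_j)^2=2a_j^2,\qquad\dbE_0(a_j+\Delta_j)^2=2a_j^2(1-2a_j+2a_j^2).
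\end{equation}
In the rest of the proof, the constants $K$ do not depend on $\e$.

We first bound $\hV(e_1)$ from below. Let $u\in\hU^2$, and let $\|\cdot\|$ be the norm of $L^2(\dbP_1)$. From \eqref{rec}, \eqref{incr} and $|g_j|\le2$,
\[
\frac{\|\alpha_j\|}{j^3}\le\frac{\|\alpha_{j+1}\|}{(j+1)^3}+\frac{\|\beta_j\|+2\|\beta_{j+1}\|}{\sqrt2\,a_jj^3}.
\]
The sequence $\|\alpha_j\|$ is bounded and $\alpha_1=1$. Summing over $j$ and using $a_j\ge\frac1{3j}$, we obtain
\[
1\le K\sum_jj^{-2}\|\beta_j\|\le K\sum_jj^{-1}a_j\|\beta_j\|
\le K\Big(\sum_ja_j^2\|\beta_j\|^2\Big)^{1/2}\le KJ(e_1;u)^{1/2}.
\]
Hence $\hV(e_1)$ has a positive lower bound independent of $\e$.

We next bound $V(e_1)$ from above. Let $u=0$ on the first two intervals of each cycle. On the third, let $u=\nu_j/\tau_j$, where $\nu_j$ is chosen to make $\beta_{j+1}=0$. This is possible because $c_j\ne0$, so that $B$ is not parallel to $e_{j+1}$. The variable $\nu_j$ is a linear function of the state at the start of that interval, so $u$ is adapted. All $\beta_j$ vanish, and \eqref{rec}--\eqref{incr} give
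\[
\dbE_1\alpha_j^2=j^6,\qquad\dbE_0\alpha_j^2=j^6\prod_{i<j}(1-2a_i+2a_i^2)\le Kj^6\tau_j^2.
\]
Since $|B|\ge1$ on the third interval, $|\nu_j|\le|\alpha_{j+1}|+|\alpha_j|(1+|\Delta_j|)$. Hence $\dbE_1\nu_j^2\le Kj^6$ and $\dbE_0\nu_j^2\le Kj^6\tau_j^2$. Consequently,
\[
\|u\|_0^2=\sum_j\frac{\dbE_0\nu_j^2}{\tau_j}\le K\sum_jj^6\tau_j<\infty,\qquad
J(e_1;u)=\e\sum_jj^{-8}\,\dbE_1\nu_j^2\le K\e.
\]
For small $\e$, this gives $V(e_1)<\hV(e_1)$.
\end{proof}

\section{Conclusions.}

Allowing $L^1$ data in the BSDE can strictly lower the value of a recursive LQ problem, so Problem (LQR) is in general different from its classical transform. For deterministic coefficients and a nonnegative cost, we have found the degeneracy of the control weight at which the two problems separate. Under $R(s)\ge c(T-s)^\alpha I$ with $c>0$ and $0\le\alpha<4$, they have the same value and the same optimal controls, and both statements can fail when $\alpha=4$. For general measurable weights, the critical integrability exponent of $R^{-1}$ for the equality of values is $\frac12$ in dimension one and $1$ in higher dimensions.

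The proofs use deterministic feedback gains and the nonnegativity of the cost. They do not cover random coefficients or indefinite weights. The necessity of \eqref{solcond} has been shown only when $\sqrt\rho$ is Lipschitz.

\begin{thebibliography}{9}

\bibitem{DE} D.~Duffie and L.~G.~Epstein, {\it Stochastic differential utility}, Econometrica, 60 (1992), 353--394.

\bibitem{Lav} M.~Lavrentieff, {\it Sur quelques probl\`emes du calcul des variations}, Ann. Mat. Pura Appl., 4 (1927), 7--28.

\bibitem{LY} L.~Li and J.~Yong, {\it Stochastic optimal linear quadratic controls with a recursive cost functional}, arXiv:2601.21748, 2026.

\bibitem{LY2} L.~Li and J.~Yong, {\it Stochastic optimal linear quadratic controls with a recursive cost functional in infinite horizon}, arXiv:2605.04275, 2026.

\bibitem{MLM} X.~Ma, Y.~Liu and Q.~Meng, {\it Recursive stochastic linear-quadratic control with indefinite weights for jump-diffusion systems with random coefficients}, arXiv:2610.02530, 2026.

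\bibitem{Peng} S.~Peng, {\it Backward SDE and related $g$-expectation}, in Backward Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, 141--159.

\bibitem{SLY} J.~Sun, X.~Li and J.~Yong, {\it Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems}, SIAM J. Control Optim., 54 (2016), 2274--2308.

\bibitem{SY} J.~Sun and J.~Yong, {\it Stochastic Linear-Quadratic Optimal Control Theory: Open-Loop and Closed-Loop Solutions}, Springer, 2020.

\bibitem{WSY} H.~Wang, J.~Sun and J.~Yong, {\it Weak closed-loop solvability of stochastic linear-quadratic optimal control problems}, Discrete Contin. Dyn. Syst., 39 (2019), 2785--2805; theorem numbers refer to arXiv:1806.05215.

\end{thebibliography}

\end{document}
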